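# WHEN NEIGHBORING DEGREES BLUR: THE RESOLUTION LIMIT OF THE GAUSSIAN ORDER SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order spectrum records the share of target variance that nested polynomial probes gain at each degree. We determine how finely it can separate degrees when the target is a balanced binary label. For a standard Gaussian representation in $\mathbb R^d$, the resolution at degree $k$ is $\sqrt k/d^{1/4}$: if each energy is replaced by the largest energy within this distance, the total stays below an absolute constant. For $d\ge2$, this is the only restriction on size. Every sequence that passes the test is dominated, up to an absolute factor, by the spectrum of some label. For $d=1$, this converse is false. In particular, for $d\ge2$, the largest energy a label can place on degree $k$ is of order $\min\{1,d^{1/4}/\sqrt k\}$. This improves on the sharp dimension-free ceiling $2/\pi$ once $k$ exceeds a constant multiple of $\sqrt d$. We also find the sharp order for real targets under a kurtosis bound. The single-degree bound for labels extends to non-Gaussian laws with Gram deviation $\rho\le1/2$ through degree $2k$, at an additive cost $O(\rho^2)$.

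## 1 INTRODUCTION

Probes are used to ask which properties can be read from a frozen representation (Alain & Bengio, 2017). Anonymous (2027) refine this question by degree. For a Gaussian representation, the gain in population $R^2$ from degree $k-1$ to degree $k$ is the Hermite energy $s_k$ of the regression function. For other laws, they bound the discrepancy using a Gram deviation and an approximation residual.

Their controlled experiments use Hermite polynomials as targets, and such targets can realize any spectrum. Class labels are more constrained. A recent theorem shows that a balanced binary label has $s_k\le2/\pi$, and that this constant is optimal when the dimension is unrestricted (arXiv:2612.29892). That bound leaves open which spectra occur at a given width $d$, and hence how far a degree-by-degree description can be carried.

We answer this question up to absolute constants. First, we prove a **resolution limit**. Under a Gaussian representation, widening every peak of a label's spectrum to $\sqrt k/d^{1/4}$ degrees leaves its total mass bounded. Second, for $d\ge2$, we construct labels that dominate every profile this limit allows, at all degrees simultaneously. A jump of constant size at degree $k$ therefore requires width of order $k^2$, and that width suffices. On the Boolean cube, parity achieves a full jump with width $k$.

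Finally, we return to the off-Gaussian theory. We bound the increments of a label using only the Gram deviation through degree $2k$. We also show that, for noiseless labels, the residual in the known calibration bound eventually exceeds the energy being calibrated, even under an exactly Gaussian law.

Sections 2 and 3 give the resolution limit and its converse. Section 4 treats a single degree, and Section 5 treats off-Gaussian increments. Sections 6 and 7 discuss earlier work and limitations. All proofs are in the appendices.

## 2 The Resolution of the Order Spectrum

**Preliminaries:** Unless stated otherwise, $Z\sim\gamma=\mathcal N(0,I_d)$. The target $Y$ is centered, with variance $\sigma^2>0$, kurtosis $\kappa=\mathbb EY^4/\sigma^4$, and regression function $f(z)=\mathbb E[Y\mid Z=z]$. Let $P_k$ be the orthogonal projection of $L^2(\gamma)$ onto the span $H_k$ of the Hermite polynomials of total degree $k$. The order spectrum is
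$$s_k=\|P_kf\|_2^2/\sigma^2=R^2_{\le k}-R^2_{\le k-1}.$$
A *label* is a target with values $\pm1$ and mean zero. It is *noiseless* if it is a function of $Z$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute. In particular, none depends on $d$ or $k$.

**Definition 1** (Resolution and envelope). *The resolution at degree $k$ is $w_k=\sqrt k/d^{1/4}$. The envelope of a nonnegative sequence $(t_k)_{k\ge1}$ is*
$$t_k^*=\max\{t_j:\ j\ge1,\ |j-k|\le w_k\}.$$

The envelope agrees with the sequence for $k<\sqrt d$. At higher degrees, it multiplies the mass of an isolated peak by about $w_k$.

**Proposition 1.** *For every $d\ge1$ and every target with finite kurtosis,*
$$\sum_{k\ge1}s_k^*\le C\sqrt{1+\log\kappa}. \tag{1}$$
*In particular, every label satisfies $\sum_k s_k^*\le C$.*

Parseval's identity gives only $\sum_k s_k\le1$. Proposition 1 says that a comparable budget holds when each peak is charged for a whole resolution window.

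The following heuristic explains the scale. A bounded target has most of its $L^2$ mass in a shell of radius $\sqrt d$ and constant thickness. The longest chord of this shell has length of order $d^{1/4}$. A degree-$k$ Hermite component oscillates at frequency about $\sqrt k$, so two degrees drift out of phase along a chord only if $|\sqrt j-\sqrt k|\,d^{1/4}\gtrsim1$. The proof, in Appendix A, uses a three-term recurrence in place of this picture.

## 3 Constructing Labels with Large Spectra

The converse shows that Proposition 1 captures every restriction on how large the energies of a label can be.

**Proposition 2.** *Let $d\ge2$, and let $(t_k)_{k\ge1}$ be nonnegative with $\sum_k t_k^*\le1$. There is a label such that*
$$s_k\ge c\,t_k\qquad\text{for every }k\ge1. \tag{2}$$
*If $d\ge3$, the label can be noiseless. For $d=1$, the statement is false for every $c>0$.*

The construction assigns each window of degrees its own spherical harmonics, with orders chosen so that the corresponding waves graze the Gaussian shell. These pieces are then combined into one bounded function. Appendices B and C give the details.

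Together, the two propositions determine how much variance any set of degrees can carry.

**Corollary 1.** *For $d\ge2$ and every set $A$ of positive integers,*
$$\sup_{\text{labels}}\ \sum_{j\in A}s_j\ \asymp\ \sup_{k\ge1}\frac{|A\cap[k-w_k,k+w_k]|}{1+w_k}.$$

## 4 Energy in a Single Degree

A real-valued target can concentrate on one degree by having heavy tails. The next result gives the trade-off in all three parameters.

**Proposition 3.** *Let $d\ge2$, $k\ge1$, and $L\ge1$. Then*
$$\sup_{Y:\ \kappa\le e^L}s_k\ \asymp\ \min\left\{1,\ \frac{(dL)^{1/4}+\sqrt L}{\sqrt k}\right\}. \tag{3}$$
*Moreover,*
$$\sup_{\text{labels}}s_k\ \asymp\ \sup_{0\ne F\in H_k}\frac{\|F\|_1^2}{\|F\|_2^2}\ \asymp\ \min\left\{1,\ \frac{d^{1/4}}{\sqrt k}\right\}. \tag{4}$$

The dimension-free theorem bounds the middle quantity in (4) by $2/\pi$. By (4), that bound has the right order exactly when $k=O(\sqrt d)$. By (3), a target with half of its variance at degree $k$ must satisfy $1+\log\kappa\ge c\min\{k,k^2/d\}$. The proof is in Appendix D.

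## 5 Analyzing Off-Gaussian Increments

Now let $Z$ have law $\mu$. Let $\Phi_{\le k}$ list the Gaussian-orthonormal Hermite features through degree $k$, and set
$$\rho_k=\|\mathbb E_\mu[\Phi_{\le k}\Phi_{\le k}^{\mathsf T}]-I\|_{\rm op},\qquad \tau_k=\frac1\sigma\Big\|f-\sum_{j\le k}P_jf\Big\|_{L^2(\mu)}.$$
Write $\Delta_k$ for the population probe increment under $\mu$. For $\rho_k\le\rho<1$, the calibration bound of Anonymous (2027) is
$$|\Delta_k-s_k|\le\rho s_k+2\tau_k\sqrt{(1+\rho)s_k}+\tau_k^2. \tag{5}$$

Our single-degree limit transfers to $\Delta_k$ without a residual, and without extending $f$ off the support of $\mu$.

**Proposition 4.** *Let $d,k\ge1$. Assume $\mathbb E_\mu|Z|^{4k}<\infty$ and $\rho_{2k}\le\rho\le1/2$. Every label satisfies*
$$\Delta_k\le C\,\frac{d^{1/4}}{\sqrt k}+8\rho^2.$$

The resolution limit also gives a lower bound on the residual.

**Proposition 5.** *Let $\mu=\gamma$ and $d,k\ge1$. Every noiseless label satisfies*
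$$\tau_k^2\ge c\,\frac{w_k}{\sqrt{\log(2k)}}\,s_k.$$

Once $k/\log(2k)\ge C\sqrt d$, the right side of (5) is therefore at least $s_k$ for every noiseless label. In this range, (5) cannot certify a relative error below one, even at $\mu=\gamma$, where the true discrepancy is zero. Both propositions are proved in Appendix E.

## 6 Related Work

The order spectrum and the Gram deviation are taken from Anonymous (2027). The closest dimension-free result is the sharp inequality $\|F\|_1\le\sqrt{2/\pi}\,\|F\|_2$ on every nonconstant Wiener chaos (arXiv:2612.29892). We use it only for comparison. In fixed dimension, the decay $k^{-1/2}$ is known. Larsson-Cohn (2002) determines the asymptotic $L^p$ norms of univariate Hermite polynomials, and Bongioanni & Rogers (2011) prove local smoothing estimates for the harmonic oscillator. To our knowledge, the sharp joint dependence on dimension, degree, and kurtosis is new, as is the envelope characterization. The role of long chords is familiar from radial weighted estimates for the Helmholtz equation (Barceló et al., 1997), and the scale $d^{1/4}$ also appears in Gaussian perimeter bounds (Ball, 1993). Proposition 2 is a Hermite counterpart of the theorem of de Leeuw et al. (1977), which dominates any square-summable sequence by the Fourier coefficients of a continuous function. We adapt their truncate-and-repair iteration from single coefficients to windows. Choosing flat harmonics by averaging goes back to Ryll & Wojtaszczyk (1983). The proof of Proposition 5 combines our estimate with the rotation-sensitivity argument of Kindler et al. (2018).

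## 7 Conclusion

For a Gaussian representation of width $d\ge2$, a label can put constant energy on an individual degree up to order $\sqrt d$. Beyond that point, the unit of the order spectrum is a window of $\sqrt k/d^{1/4}$ degrees.

Our results describe which sequences spectra can dominate, up to constants. They do not describe the exact set of spectra. The constants are not optimized, so we make no numerical claim about the quadratic and cubic probes used in practice. We also do not know whether the term $\rho^2$ in Proposition 4 is necessary.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

No result relies on numerical computation. The classical formulas used in the proofs are stated where they are needed.

## A PROOF OF PROPOSITION 1

### A.1 The radial recurrence

Put $X=|Z|^2$, and let $\nu$ be its $\chi^2_d$ law. Let $\mathcal Y_\ell$ be the space of real spherical harmonics of order $\ell$, normed using the uniform probability measure. When $d=1$, only $\ell=0,1$ occur.

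For $j=\ell+2m$ with $m\ge0$, let $R_{j,\ell}(x)$ be the positive multiple of $x^{\ell/2}L_m^{(\ell+d/2-1)}(x/2)$ with unit norm in $L^2(\nu)$. Here $L_m^{(\alpha)}$ is the Laguerre polynomial. For fixed $\ell$, these functions are orthonormal, and
$$H_j=\bigoplus_{\ell\le j,\ \ell\equiv j\ (\mathrm{mod}\ 2)}R_{j,\ell}(|z|^2)\,\mathcal Y_\ell$$
is an orthogonal decomposition (Dunkl & Xu, 2014, Section 5.1). The Laguerre recurrence (Szegő, 1975, Section 5.1) becomes
$$(x-d)R_{j,\ell}=2jR_{j,\ell}-a_jR_{j+2,\ell}-a_{j-2}R_{j-2,\ell}, \tag{6}$$
where $a_j\ge0$, $a_{\ell-2}=0$, and
$$a_j^2=(j-\ell+2)(j+\ell+d)=(j+2)(j+d)-\Lambda,\qquad\Lambda=\ell(\ell+d-2)\ge0. \tag{7}$$

### A.2 A local inequality

For a linear functional $\mathcal L$ on polynomials, let $\|\mathcal L\|_{(j)}$ be the norm of its restriction to $H_j\subset L^2(\gamma)$. Define $\mathcal L'(q)=\mathcal L((X-d)q)$.

**Lemma 1.** *Let $v\ge8$ be an integer with $v^2\sqrt d\le k$. Every linear functional on polynomials of degree at most $2k$ satisfies*
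$$\|\mathcal L\|_{(k)}^2\le\frac Cv\sum_{|j-k|\le2v}\left(\|\mathcal L\|_{(j)}^2+\frac{v^4}{k^2}\|\mathcal L'\|_{(j)}^2\right).$$

*Proof.* Fix $\ell\le k$ with the parity of $k$, and a unit vector $\Theta\in\mathcal Y_\ell$. For $|n|\le v$, write $j=k+2n$ and set
$$u_n=\mathcal L(R_{j,\ell}\Theta),\qquad g_n=\mathcal L'(R_{j,\ell}\Theta),$$
with both equal to zero if $j<\ell$. Since $k\ge8v$, we have $3k/4\le j\le5k/4$. For $|n|<v$ and $j\ge\ell$, equation (6) gives
$$2u_n-\alpha_nu_{n+1}-\beta_nu_{n-1}=g_n/j,\qquad\alpha_n=a_j/j,\quad\beta_n=a_{j-2}/j.$$
Put $E=dk-\Lambda$. By (7), both $a_j^2$ and $a_{j-2}^2$ equal $j^2+E+O(dv+k)$. The hypothesis gives $(dv+k)/k^2\le2v^{-2}$, so
$$\alpha_n^2,\ \beta_n^2=1+E/j^2+O(v^{-2}). \tag{8}$$
For a sufficiently large $C$, let
$$\varepsilon_n=C\big(|g_n|/k+v^{-2}(|u_{n-1}|+|u_{n+1}|)\big).$$
We claim that there is a real $\vartheta$ such that
$$2|\cos(t\vartheta)|\,|u_0|\le|u_t|+|u_{-t}|+v\sum_{|n|<v}\varepsilon_n\qquad\text{for all integers }|t|<v. \tag{9}$$
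It suffices to treat $t\ge1$.

*Case $E\le0$.* By (8), $\alpha_n,\beta_n\le1+Cv^{-2}$. Hence
$$2|u_n|\le|u_{n+1}|+|u_{n-1}|+\varepsilon_n,$$
and this also holds trivially when $j<\ell$. Multiply by $t-|n|$ and sum over $|n|<t$. The second differences telescope, giving (9) with $\vartheta=0$.

*Case $E>0$.* Here $\ell<k-2v$. Otherwise
$$\Lambda\ge dk-2vd+(k-2v)(k-2v-2)\ge dk-2vd+k^2/4\ge dk,$$
contradicting $E>0$. The recurrence therefore holds for all $|n|<v$.

Set $b=(1+E/k^2)^{1/2}>1$. Since $E\le dk$, we have $|E/j^2-E/k^2|\le Cdv/k^2\le Cv^{-2}$. Thus $\alpha_n,\beta_n=b+O(v^{-2})$. With $\vartheta=\arccos(1/b)$, we obtain
$$|u_{n+1}+u_{n-1}-2u_n\cos\vartheta|\le\varepsilon_n.$$
Summation by parts gives
$$\sum_{|n|<t}\frac{\sin((t-|n|)\vartheta)}{\sin\vartheta}\,(u_{n+1}+u_{n-1}-2u_n\cos\vartheta)=u_t+u_{-t}-2u_0\cos(t\vartheta).$$
The sine ratios are at most $t$ in absolute value, which proves (9).

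Nonnegativity of the Fejér kernel gives $\sum_{|t|<v}(1-|t|/v)\cos^2(t\vartheta)\ge v/2$. Square (9), sum with these weights, and apply Cauchy–Schwarz:
$$vu_0^2\le C\sum_{|n|<v}(u_n^2+v^4\varepsilon_n^2)\le C\sum_{|n|\le v}\left(u_n^2+\frac{v^4}{k^2}g_n^2\right).$$
Summing over $\ell$ and over an orthonormal basis of each $\mathcal Y_\ell$ proves the lemma. □

### A.3 Summing the windows

We will repeatedly use the elementary bound
$$|w_j-w_k|\le|j-k|/w_k\qquad(j\ge0,\ k\ge1). \tag{10}$$

**Lemma 2.** *Let $\sigma>0$ and $\|f\|_2\le\sigma$, and put $t_k=\|P_kf\|_2^2/\sigma^2$. If $\|(X-d)f\|_2\le B\sigma$ with $B\ge\sqrt d$, then*
$$t_k\le C\sqrt{B/k},\qquad\sum_{k\ge1}t_k^*\le C\,(B/\sqrt d)^{1/2}.$$
*If $\|f\|_4^4\le e^L\sigma^4$ with $L\ge1$, one can take $B=C(\sqrt{dL}+L)$.*

*Proof.* For $i\ge0$, let
$$m_i=\sigma^{-2}\big(\|P_if\|_2^2+B^{-2}\|P_i((X-d)f)\|_2^2\big),$$
so that $\sum_im_i\le2$. Put $v_k=\sqrt{k/B}$. Then
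$$t_k\le\frac C{1+v_k}\sum_{|i-k|\le2v_k}m_i. \tag{11}$$
For $v_k\ge8$, this is Lemma 1 with $\mathcal L=\langle f,\cdot\rangle$ and $v=\lfloor v_k\rfloor$. For $v_k<8$, it follows from $t_k\le m_k$. This proves the first bound.

Write $r=(B/\sqrt d)^{1/2}\ge1$, so that $v_k=w_k/r$. If $|j-k|\le w_k$, then $j\le2k$ and $w_j\le2w_k$. Equations (10) and (11) now give
$$t_k^*\le Cr\sum_{|i-k|\le5w_k}\frac{m_i}{1+w_i}.$$
By (10), each $i$ occurs for at most $C(1+w_i)$ values of $k$. Summing over $k$ proves the second bound.

For the last claim, use $\Pr(|X-d|\ge2\sqrt{dt}+2t)\le2e^{-t}$ (Laurent & Massart, 2000). Integrating this tail gives $\|X-d\|_q\le C(\sqrt{dq}+q)$ for $q\ge1$. By Hölder's inequality,
$$\|(X-d)f\|_2\le\|X-d\|_{4L}\,\|f\|_2^{1-1/L}\,\|f\|_4^{1/L}\le C(\sqrt{dL}+L)\sigma.\qquad\square$$

*Proof of Proposition 1.* Conditional expectation contracts $L^2$ and $L^4$. Apply Lemma 2 to the regression function with $L=1+\log\kappa$, and note that $B/\sqrt d\le CL$. □

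## B BUILDING BLOCKS

Throughout this appendix, $d\ge2$. Write $D(B)=\min\{B,B^2/d\}$.

**Lemma 3.** *For each $\ell\ge1$, there is an orthonormal pair $\Theta_\ell,\Theta'_\ell\in\mathcal Y_\ell$ with $L^8$ norms at most $2$. Also, $\|R_{k,k}\|_8^8\le e^{18D(k)}$.*

*Proof.* Let $N=\dim\mathcal Y_\ell\ge2$, and choose a uniformly random orthonormal pair. By rotation invariance, evaluation at any point has norm $\sqrt N$ on $\mathcal Y_\ell$. The value of either function at that point is thus distributed as $\sqrt N$ times a coordinate of a uniform unit vector in $\mathbb R^N$. Its eighth moment is at most $105$. Hence some pair has $\|\Theta_\ell\|_8^8+\|\Theta'_\ell\|_8^8\le210<2^8$.

Since $\mathbb EX^k=\prod_{i=0}^{k-1}(d+2i)$,
$$\|R_{k,k}\|_8^8=\frac{\mathbb EX^{4k}}{(\mathbb EX^k)^4}\le\prod_{i=0}^{k-1}\left(1+\frac{6k}{d+2i}\right)^3\le\min\left\{e^{18k^2/d},\binom{4k}{k}^3\right\}\le e^{18D(k)}.\qquad\square$$

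For real $k\ge1$, let $\lambda(k)$ be the positive solution of $\lambda(\lambda+d-2)=dk$. Then $1<\lambda(k)\le\sqrt{dk}$, and
$$\frac d{d+2\sqrt{dk}}\le\lambda'(k)=\frac d{\sqrt{(d-2)^2+4dk}}\le1. \tag{12}$$

**Lemma 4.** *There is an absolute constant $C_0\ge11$ with the following property. Suppose $B\ge\sqrt d/100$ and $v:=\sqrt{k/B}\ge C_0$. Let $\ell$ have the parity of $k$, with $|\ell-\lambda(k)|\le2$. Then there is $\phi\in L^2(\nu)$ such that*
$$\|\phi\|_2\le C,\qquad\|\phi\|_\infty\le Ce^{CD(B)},\qquad\langle\phi,R_{k+2n,\ell}\rangle\ge v^{-1/2}\quad\text{for all integers }|n|\le v.$$

*Proof.* Let $T$ be a large absolute constant, and take $C_0=T^2$. Until the last line of the proof, implied constants do not depend on $T$. We will use $k=v^2B$, $B\ge1/100$, and $d+B\le CB^2$. Abbreviate $R_j=R_{j,\ell}$.

*Step 1: a packet concentrated near $x=d+B$.* Put $W=Tv$, and consider $j=k+2n$ with $|n|\le W+2$. Then $j=k(1+O(1/T))$. Since $|\Lambda-dk|\le C(\sqrt{dk}+d)$,
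$$dj-\Lambda=O(TvB^2). \tag{13}$$
The product in (7) therefore equals $(j+1)^2+O(TvB^2)$. As $k^2=v^4B^2$, it is positive for large $T$. By parity $j\ge\ell$, so all these $R_j$ are defined. Moreover,
$$a_j=j+1+O(TB/v)=j+1+O(B/T).$$

Fix a smooth $\eta:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Define
$$u_n=\eta(n/W)\cos(n/v),\qquad u=\sum_nu_nR_{k+2n}.$$
Taylor's theorem gives
$$u_{n+1}-u_{n-1}=O(1/v),\qquad2u_n-u_{n+1}-u_{n-1}=v^{-2}\big(u_n+O(1/T)\big).$$
By (6), the coefficient of $R_j$ in $(x-d)u$ is
$$j(2u_n-u_{n+1}-u_{n-1})-(u_{n+1}-u_{n-1})+O(B/T)=Bu_n+O(B/T)$$
for $|n|\le W+1$, and it vanishes otherwise. Hence
$$\|(x-d-B)u\|_2\le CB\sqrt{v/T}.$$

*Step 2: restriction to a shell.* Let $S=[d+B/2,\,d+3B/2]$. Outside $S$, we have $B\le2|x-d-B|$ and $|x-d|\le3|x-d-B|$. Lemma 2 thus applies to $u\mathbf 1_{S^c}\Theta_\ell$, with $\sigma=C\sqrt{v/T}$ and with $100B$ in place of $B$. It gives
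$$\langle u\mathbf 1_{S^c},R_j\rangle^2\le C\frac vT\sqrt{B/j}\le\frac CT.$$
For $|n|\le v$, we have $u_n\ge\cos1>1/2$, so $\langle u\mathbf 1_S,R_{k+2n}\rangle\ge1/4$ when $T$ is large. Set $\phi=4v^{-1/2}u\mathbf 1_S$. This function has the required inner products, and $\|\phi\|_2\le C\sqrt T$.

*Step 3: the uniform bound.* Fix $j=k+2n$ with $|n|\le W$, and let $m=\int_SR_j^2\,d\nu$. Lemma 2, applied to $R_j\mathbf 1_S\Theta_\ell$ with $\sigma^2=m$, gives $m^2\le Cm/v$. Thus $m\le C/v$.

Let $p$ be the density of $\nu$, and put $\Psi(x)=\sqrt{xp(x)}\,R_j(x)$. The Laguerre differential equation (Szegő, 1975, Section 5.1) becomes
$$\Psi''+Q\Psi=0,\qquad Q(x)=\frac{N(x)}{4x^2},\qquad N(x)=jx-\Lambda+d-\frac{(x-d)^2}4.$$
On $S$, equation (13) gives $N=j(x-d)+O(TvB^2)\asymp v^2B^2$. Also $N'=O(v^2B)$ and $B/2\le x\le CB^2$. Consequently,
$$Q>0,\qquad|Q'/Q|\le C/B,\qquad B\sqrt Q\ge cv\qquad\text{on }S.$$
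The classical Sonin function $\mathcal E=\Psi^2+(\Psi')^2/Q$ satisfies $|\mathcal E'|\le|Q'/Q|\,\mathcal E$. Since $S$ has length $B$, both $Q$ and $\mathcal E$ are comparable on $S$ to their midpoint values $Q_0$ and $\mathcal E_0$.

Integration by parts gives $\int_S(\Psi')^2=\int_SQ\Psi^2+[\Psi\Psi']_{\partial S}$, and $|\Psi\Psi'|\le\sqrt Q\,\mathcal E$. Therefore
$$B\mathcal E_0\le C\int_S\Psi^2\,dx+C\mathcal E_0/\sqrt{Q_0}.$$
For large $T$, the last term can be absorbed, because $B\sqrt{Q_0}\ge cT^2$. Since $x$ varies by a factor of at most three on $S$, we conclude that
$$\sup_S\,pR_j^2\le Cm/B\le C/(Bv).$$

Stirling's formula gives $p(d)\ge c/\sqrt d$. On $[d,d+3B/2]$,
$$|(\log p)'|=\frac{x-d+2}{2x}\le C\min\{1,B/d\}.$$
Hence $p\ge cd^{-1/2}e^{-CD(B)}$ on $S$, and $|R_j|\le Cv^{-1/2}e^{CD(B)}$ there. The sum defining $u$ has at most $3Tv$ nonzero terms, so $\|\phi\|_\infty\le CTe^{CD(B)}$. Fixing $T$ completes the proof. □

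## C PROOFS OF PROPOSITION 2 AND COROLLARY 1

### C.1 Cells of degrees

Let $d\ge2$. Set $k_1=\lceil C_0^2\sqrt d\rceil$ and $k_{i+1}=k_i+\lceil10w_{k_i}\rceil$. Then $k_{i+1}\le2k_i$. We partition the positive integers into cells $I$. Each cell receives a weight $\omega_I$, a function $\psi_I$, and unit vectors $F_j\in H_j$ for $j\in I$.

- Each $k<k_1$ forms its own cell, with $\omega_I=1$ and $\psi_I=F_k=R_{k,k}\Theta'_k$.
- Each interval $[k_i,k_{i+1})$ is split by parity into two cells, with $\omega_I=w_{k_i}$. If $k$ is the least element of such a cell, choose $\ell\in[\lambda(k_i),\lambda(k_i)+2)$ with the parity of $k$. By (12), Lemma 4 applies with $B=\sqrt d/100$ and $v=10w_k\le16\omega_I$. Its range of degrees covers the cell. Put $\psi_I=4\phi\Theta_\ell$ and $F_j=R_{j,\ell}\Theta_\ell$.

Equation (12) also gives
$$\lambda(k_{i+1})-\lambda(k_i)\ge\frac{10}{w_{k_i}^{-1}+2\sqrt2\,d^{-1/4}}>2.$$
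Cells of the second kind therefore have distinct orders $\ell$. Since $\Theta_\ell\perp\Theta'_\ell$, any two cells have orthogonal angular factors. Lemmas 3 and 4 now give
$$\|\psi_I\|_8\le C,\qquad\omega_I^{1/2}\langle\psi_I,F_j\rangle\ge1\ \ (j\in I),\qquad\langle\psi_I,F_j\rangle=0\ \ (j\notin I). \tag{14}$$

Every nonnegative sequence satisfies
$$\sum_I\omega_I\max_{j\in I}t_j\le4\sum_kt_k^*. \tag{15}$$
Indeed, each $j\in[k_i,k_{i+1})$ is within distance $w_{k_i}/2$ of at least $w_{k_i}/2$ integers $k$ in that interval, and each of these has $t_k^*\ge t_j$. This argument proves (15) even if the envelope is formed with radius $w_k/2$.

For a function $h$, put $[h]_I=\omega_I^{1/2}\max_{j\in I}|\langle h,F_j\rangle|$. Combining (15) with Lemma 2 at $\sigma=\|h\|_4$ and $L=1$ gives
$$\sum_I[h]_I^2\le C\|h\|_4^2. \tag{16}$$

### C.2 Truncation and repair

Let $b=(b_I)$ be nonnegative and square-summable, with Euclidean norm $|b|$. The series $\Sigma=\sum_I\pm b_I\psi_I$ converges in $L^2$ by orthogonality. Khintchine's inequality, Fatou's lemma, and (14) show that some choice of signs has $\|\Sigma\|_8\le C|b|$.

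For $M>0$, let $h=\Sigma\mathbf 1_{\{|\Sigma|>M|b|\}}$ and $g=\Sigma-h$. Then $\|h\|_4\le C|b|/M$. By (16), there is an absolute $C_1$ such that
$$\Sigma=g+h,\qquad\|g\|_\infty\le M|b|,\qquad\Big(\sum_I[h]_I^2\Big)^{1/2}\le C_1|b|/M. \tag{17}$$

By (14) and (16), there is also an absolute $C_2\ge1$ with $[\psi_I]_I\le C_2$ for all $I$. Put $K=3C_2+2$ and $M_n=12KC_14^n$.

Given $t$ as in Proposition 2, let $\beta_{I,0}=(\omega_I\max_{j\in I}t_j)^{1/2}$ and $b_I^{(0)}=3\beta_{I,0}$. By (15), $|b^{(0)}|\le6$. At stage $n$, apply (17) to $b^{(n)}$ and $M_n$, obtaining $\Sigma_n=g_n+h_n$. Set $f_n=g_0+\dots+g_n+h_n$. We choose amplitudes $b^{(n)}$ and levels $\beta_{I,n}$, with the levels nondecreasing in $n$, so that
$$(1+2^{-n})\beta_{I,n}\le\omega_I^{1/2}|\langle f_n,F_j\rangle|\le(K-2^{-n})\beta_{I,n}\qquad(j\in I). \tag{18}$$
For $n=0$, this follows from (14). For the inductive step, note that $f_{n+1}=f_n-h_n+\Sigma_{n+1}$, and consider each cell separately.

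- If $[h_n]_I\le2^{-n-1}\beta_{I,n}$, keep the level and set $b_I^{(n+1)}=0$. Then (18) persists.
- Otherwise, set $\beta_{I,n+1}=2^{n+2}K[h_n]_I$ and $b_I^{(n+1)}=3\beta_{I,n+1}$. The level increases, and
$$[f_n-h_n]_I\le K\beta_{I,n}+[h_n]_I\le\beta_{I,n+1}.$$
Whichever sign $\psi_I$ receives, (14) places $\omega_I^{1/2}|\langle f_{n+1},F_j\rangle|$ between $2\beta_{I,n+1}$ and $(3C_2+1)\beta_{I,n+1}$. This proves (18) at stage $n+1$.

By (17),
$$|b^{(n+1)}|\le12K2^nC_1|b^{(n)}|/M_n=2^{-n}|b^{(n)}|.$$
Thus $\sum_nM_n|b^{(n)}|\le C$, and $g_\infty=\sum_ng_n$ converges uniformly with $\|g_\infty\|_\infty\le C$. Also $[h_n]_I\to0$ for each $I$. Passing to the limit in (18) gives
$$\|P_jg_\infty\|_2^2\ge\langle g_\infty,F_j\rangle^2\ge\beta_{I,0}^2/\omega_I\ge t_j\qquad(j\in I).$$

Subtracting the mean and dividing by an absolute constant produces a centered $f$ with $|f|\le1$ and $\|P_jf\|_2^2\ge ct_j$ for all $j\ge1$. Let $V$ be uniform on $[-1,1]$ and independent of $Z$. The label $Y=\operatorname{sign}(f(Z)-V)$ has regression function $f$, which proves (2).

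For $d\ge3$, carry out the construction in the first $d-1$ coordinates. The resolution in that dimension is at most twice the original one, so the half-radius form of (15) still gives $|b^{(0)}|\le6$. Generate $V$ from $Z_d$. The label is then noiseless. Averaging over $Z_d$ is a contraction that commutes with each $P_j$, so $s_j\ge\|P_jf\|_2^2\ge ct_j$.

### C.3 Failure in dimension one

For $d=1$, a small multiple of $k^{-5/4}$ has envelope sum at most one. Suppose a regression function with $|f|\le1$ has coefficients $u_k=\langle f,\mathsf h_k\rangle$ satisfying $u_k^2\ge\delta k^{-5/4}$ for all $k\ge1$, where $\delta>0$ and $\mathsf h_k=\mathrm{He}_k/\sqrt{k!}$.

The Hermite recurrence and Lemma 2, applied to $zf\in L^4$, give
$$\big(\sqrt{k+2}\,u_{k+2}+\sqrt{k+1}\,u_k\big)^2=\langle zf,\mathsf h_{k+1}\rangle^2\le Ck^{-1/2}.$$
If $u_ku_{k+2}>0$, the left side is at least $\delta k^{-1/4}$. The signs of $u_{2m}$ must therefore eventually alternate.

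Now $\mathsf h_{2m}(0)=(-1)^m\binom{2m}m^{1/2}2^{-m}$ has magnitude of order $m^{-1/4}$, and the odd polynomials vanish at zero. The terms $u_{2m}\mathsf h_{2m}(0)$ eventually have one sign and magnitude at least $c\sqrt\delta\,m^{-7/8}$. Hence $\sum_kr^ku_k\mathsf h_k(0)$ is unbounded as $r\uparrow1$. By Mehler's formula, this sum equals $\mathbb Ef(\sqrt{1-r^2}\,Z)\in[-1,1]$, a contradiction. This completes the proof of Proposition 2. □

### C.4 Proof of Corollary 1

For fixed $j\ge1$, there are at least $(1+w_j)/2$ integers $k\in[j,j+w_j]$. Each satisfies $|j-k|\le w_k\le w_j+1$, by (10). Therefore
$$\sum_{j\in A}s_j\le4\sum_k\frac{|A\cap[k-w_k,k+w_k]|}{1+w_k}\,s_k^*.$$
Proposition 1 gives the upper bound.

For the lower bound, fix $k$. Let $t_j=1/(5(1+w_k))$ for $|j-k|\le w_k$, and let $t_j=0$ otherwise. By (10), $t_i^*$ vanishes unless $|i-k|\le2w_k+2$. Hence $\sum_it_i^*\le1$, and Proposition 2 applies. □

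## D PROOF OF PROPOSITION 3

Corollary 1 with $A=\{k\}$, together with (10), gives $\sup_{\text{labels}}s_k\asymp(1+w_k)^{-1}$. By duality,
$$\sup_{0\ne F\in H_k}\frac{\|F\|_1^2}{\|F\|_2^2}=\sup_{|f|\le1}\|P_kf\|_2^2.$$
This is at least the supremum over labels. It is at most $\min\{1,C/w_k\}$ by Parseval's identity and Lemma 2 with $\sigma=L=1$. This proves (4).

The upper bound in (3) follows from Lemma 2 and $s_k\le1$. For the lower bound, let $L_0$ be a large absolute constant. Labels have kurtosis one, so (4) settles the case $L\le L_0$. For $L>L_0$, put $L'=L/L_0$ and $B=\sqrt{dL'}+L'$. Then $B\ge\sqrt d$ and $D(B)\le4L'$.

If $k\le C_0^2B$, take $Y=R_{k,k}\Theta_k$. It has $s_k=1$. Since $D(k)\le C_0^4D(B)$, Lemma 3 gives $\kappa\le e^{CL'}$.

If $k>C_0^2B$, choose $\ell\in[\lambda(k),\lambda(k)+2)$ with the parity of $k$, and take $Y=\phi\Theta_\ell$ with $\phi$ from Lemma 4. This target is centered because $\ell\ge1$. It satisfies $s_k\ge c/v=c\sqrt{B/k}$. Bessel's inequality gives $\|\phi\|_2\ge1$, so the uniform bound on $\phi$ yields $\kappa\le e^{CL'}$.

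In both cases, $C$ does not depend on $L_0$. Choosing $L_0\ge C$ ensures $\kappa\le e^L$. Finally, $\sqrt B\asymp(dL)^{1/4}+\sqrt L$, which proves (3). □

## E PROOFS OF PROPOSITIONS 4 AND 5

*Proof of Proposition 4.* Norms without a stated measure remain Gaussian. The Gram condition says that polynomials $q,q'$ of degree at most $2k$ satisfy
$$|\mathbb E_\mu[qq']-\langle q,q'\rangle|\le\rho\|q\|_2\|q'\|_2. \tag{19}$$
In particular, $\mathbb E_\mu(X-d)^2\le2d(1+\rho)$. Let $\mathcal L(q)=\mathbb E[Yq(Z)]$. By Cauchy–Schwarz and (19),
$$\sum_{j\le2k}\|\mathcal L\|_{(j)}^2\le1+\rho,\qquad\sum_{j\le2k-2}\|\mathcal L'\|_{(j)}^2\le2d(1+\rho)^2.$$
Thus $\|\mathcal L\|_{(k)}^2\le C/w_k$. This follows from Lemma 1 with $v=\lfloor w_k\rfloor$ when $w_k\ge8$, and from the first inequality otherwise.

The increment $\Delta_k$ is the maximum of $\mathcal L(q)^2$ over polynomials $q$ of degree at most $k$ that have unit norm in $L^2(\mu)$ and are $\mu$-orthogonal to all lower degrees. Fix such a $q$, and let $\widehat Y$ be the optimal probe of degree at most $k-1$. Since $q-P_kq$ has lower degree,
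$$\mathcal L(q)=\mathbb E[(Y-\widehat Y)q]=\mathcal L(P_kq)-\mathbb E_\mu[\widehat Y\,P_kq].$$
By (19), both $\widehat Y$ and $P_kq$ have Gaussian norm at most $(1-\rho)^{-1/2}\le\sqrt2$. They are orthogonal under $\gamma$, so the last term is at most $2\rho$ in absolute value. Hence $\sqrt{\Delta_k}\le Cw_k^{-1/2}+2\rho$. Squaring proves the claim. □

*Proof of Proposition 5.* Let $Z'$ be an independent copy of $Z$, and put $Z_\delta=Z\cos\delta+Z'\sin\delta$. Mehler's formula gives
$$\mathcal R(\delta):=2\Pr[f(Z)\ne f(Z_\delta)]=\sum_{j\ge1}s_j(1-\cos^j\delta).$$
This function is nondecreasing on $[0,\pi/2]$, and $\mathcal R(\pi/2)=1$. A union bound along the rotation gives $\mathcal R(n\delta)\le n\mathcal R(\delta)$ for positive integers $n$, as in Kindler et al. (2018).

Set $\delta=k^{-1/2}$ and $n=\lceil\pi\sqrt k/2\rceil$. Then $1\le n\mathcal R(\pi/(2n))\le3\sqrt k\,\mathcal R(\delta)$. For $j\le k$, the bound $\cos\delta\le e^{-\delta^2/2}$ gives
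$$1-\cos^j(\delta/4)\le j\delta^2/32\le(1-\cos^j\delta)/8.$$
Since $\tau_k^2=\sum_{j>k}s_j$, it follows that
$$\mathcal R(\delta)\le4\mathcal R(\delta/4)\le\mathcal R(\delta)/2+4\tau_k^2.$$
Hence $\mathcal R(\delta)\le8\tau_k^2$.

Let $h=f(Z)-\mathbb E[f(Z_\delta)\mid Z]$. Then $|h|\le2$ and $\|h\|_2^2\le\mathcal R(\delta)$, so
$$\|h\|_4^4\le4\mathcal R(\delta)\le12\sqrt k\,\mathcal R(\delta)^2.$$
Also $\|P_kh\|_2^2=(1-\cos^k\delta)^2s_k\ge(1-e^{-1/2})^2s_k$. Lemma 2 with $\sigma^2=\mathcal R(\delta)$ and $L=\log(12\sqrt k)$ now gives
$$s_k\le C\,\frac{\sqrt{\log(2k)}}{w_k}\,\mathcal R(\delta)\le C\,\frac{\sqrt{\log(2k)}}{w_k}\,\tau_k^2.\qquad\square$$
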